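# When Can One Estimate the Error Distribution of an Arbitrary Estimator? Characterizations, Minimax Rates, and Some General Upper Risk Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of estimating the empirical distribution of the $k$ coordinate errors that an estimator of a $k$-dimensional mean has made on the data at hand. The estimator is any known measurable function of the data, the parameter is unrestricted, and accuracy is measured in a metric for weak convergence. For normal data with unit variances and known correlations, we show that this distribution can be estimated uniformly consistently for every estimator if and only if the average squared correlation tends to zero. For independent normal data and the least favorable family of $M$ estimators, the minimax error is of exact order $\{\log(e+k/\log^2(2M))\}^{-1/2}$. For independent errors with a common known positive density, uniformly consistent estimation is possible for every estimator if and only if the characteristic function has no zero. The positive results rest on a general derandomization theorem, which converts an assessment made after perturbing the data into an assessment for the original data.

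## 1. INTRODUCTION

An estimate obtained by shrinkage, thresholding, or model selection is of limited use without some indication of its accuracy. Leeb and Pötscher (2006a) showed that such an indication can be unobtainable. In fixed dimension, no procedure estimates the risk of the James–Stein estimator, or the distribution of Lasso-type or Hodges' estimators, uniformly consistently. Related results for post-model-selection estimators are in Leeb and Pötscher (2006b).

These estimators are mostly used when there are many parameters. It is then natural to ask how the errors are distributed across coordinates: what fraction of the reported values is too large, and by how much? We determine when this question can be answered *for all estimators*, including those that are discontinuous and couple the coordinates in any manner. For normal data with known correlations, the condition is that the average squared correlation tend to zero (Theorem 2.2). When it fails, the two-point argument of Leeb and Pötscher (2006a) applies. When it holds, no irregularity of the estimator creates a further obstruction. For independent normal data we also find the minimax rate, and show that $M$ arbitrary estimators can be assessed simultaneously exactly when $\log M=o(\sqrt k)$ (Theorem 2.3). For independent errors with a known positive density we obtain a second characterization (Theorem 2.5).

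Earlier positive results restrict the estimator or change it. For the unshrunk estimator, Azriel and Schwartzman (2015) characterize convergence of the empirical distribution by a condition equivalent to ours. For a constant estimator and independent errors, the problem is deconvolution, where logarithmic rates are classical (Carroll and Hall, 1988; Dedecker and Michel, 2013). Miolane and Montanari (2021) describe the empirical distribution of the Lasso under Gaussian random designs. Stein's (1981) risk estimate, whose accuracy is analyzed by Bellec and Zhang (2021), concerns squared error and requires weak differentiability. Randomization methods need no smoothness, but they assess the estimator computed from data to which noise has been added (Tian and Taylor, 2018; Oliveira, Lei, and Tibshirani, 2024).

Two results are closer to our method. Ordentlich (2020) uses a slight randomization to match the better of two arbitrary denoisers on the binary symmetric channel. Gao and Jiao (2026) show that, in white Gaussian noise, the expected squared Frobenius norm of the posterior covariance is $O(k^{3/2})$ for every prior. This is a Bayesian counterpart of our upper bound for linear functions of the parameter. Neither paper considers error distributions.

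Our construction has two steps. First, a few randomly chosen coordinates are perturbed, so few that the law of the data hardly changes. The perturbations then act as a validation sample for any estimator applied to the perturbed data. Second, we repeat this operation and run a perceptron backward along the resulting chain, ending at the original data. The second step borrows the mistake bound of Novikoff (1962) and the idea of converting such a bound into a probabilistic guarantee (Littlestone, 1989).

Section 2 contains the results on error distributions and Section 3 the general results behind them. Section 4 concludes. Proofs are in the appendixes. Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$.

## 2. ESTIMATING THE ERROR DISTRIBUTION

Let $X=\theta+Z$, where $\theta\in\mathbb R^k$ is unknown. An estimator is a Borel map $\delta:\mathbb R^k\to\mathbb R^k$. Its *error distribution* is the unobservable c.d.f.

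$$F_\delta(t)=\frac1k\sum_{i=1}^k\mathbf 1\{\delta(X)_i-\theta_i\le t\}.$$

We compare c.d.f.s by

$$d(F,F')=\int|F(t)-F'(t)|e^{-|t|}\,dt=\sup_{f\in\mathcal F}\Big|\int f\,dF-\int f\,dF'\Big|,$$

where $\mathcal F$ consists of the Lipschitz functions with $f(0)=0$ and $|f'(t)|\le e^{-|t|}$ a.e. This distance metrizes weak convergence and requires no moments. All rates are expressed through

$$\psi(N)=\{\log(e+N)\}^{-1/2}.$$

### 2.1. Correlated Normal Data

Let $Z\sim N(0,R)$, where $R$ is a known, possibly singular, correlation matrix. For example, $X$ may be the standardized least-squares estimator in a normal regression with known variance and any fixed design of full column rank. Put

$$r=r(R)=\Big(\frac1{k^2}\sum_{i,j}R_{ij}^2\Big)^{-1}\in[1,k].$$

We call $G$ a *Lipschitz average* if

$$G(x,\theta)=\frac1k\sum_{i=1}^k g_i(x,\theta_i),$$

where each $g_i$ is Borel and $|g_i(x,t)-g_i(x,t')|\le|t-t'|$. No further condition is placed on the dependence on $x$. The average absolute error of any estimator is an example.

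**THEOREM 2.1.** *Let $G_1,\dots,G_M$ be Lipschitz averages, and put $N=r/\log^2(2M)$. There is a randomized estimator $\theta^*$, depending on $R$ and on the $G_j$, such that $\Delta=\max_j|G_j(X,\theta^*)-G_j(X,\theta)|$ satisfies, for all $\theta\in\mathbb R^k$,*

$$P_\theta\big(\Delta>C\psi(N)\big)\le CN^{-1/13},\qquad E_\theta\Delta\le C\psi(N).$$

The vector $\theta^*$ need not be close to $\theta$. It can nevertheless be substituted for $\theta$ in all $M$ expressions. To apply this to error distributions, define

$$\mathcal E(R,M)=\sup_{\delta_1,\dots,\delta_M}\ \inf_{\hat F_1,\dots,\hat F_M}\ \sup_{\theta\in\mathbb R^k}E_\theta\max_{j\le M}d(\hat F_j,F_{\delta_j}).$$

The infimum is over all c.d.f.-valued, possibly randomized, functions of $X$.

**THEOREM 2.2.** *For every correlation matrix $R$ and every $M\ge1$,*

$$\frac1{7r}\le\mathcal E(R,M)\le C\,\psi\Big(\frac r{\log^2(2M)}\Big).\tag{1}$$

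*The upper bound is attained by the empirical c.d.f.s of the coordinates of $\delta_j(X)-\theta^*$, for a single randomized estimator $\theta^*$. In particular, for any sequence $R_k$,*

$$\mathcal E(R_k,1)\to0\quad\text{if and only if}\quad r(R_k)\to\infty .$$

Averaging these c.d.f.s over the auxiliary randomness gives nonrandomized estimators. By convexity, they satisfy the same bound.

**Remark 2.1 (Countable families).** Suppose that $r(R_k)\to\infty$ and that countably many sequences of estimators are given. Apply the theorem to the first $\lceil r(R_k)\rceil$ of them. One sequence $\theta^*$ then gives uniformly consistent estimators of the error distributions of all members of the family.

### 2.2. Minimax Rates

For independent data, the upper bound in (1) is sharp in both $k$ and $M$.

**THEOREM 2.3.** *For all $k\ge1$ and $M\ge1$,*

$$c\,\psi\Big(\frac k{\log^2(2M)}\Big)\le\mathcal E(I_k,M)\le C\,\psi\Big(\frac k{\log^2(2M)}\Big).$$

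*For $M=1$, the lower bound already holds for $\delta\equiv0$. Moreover, as $k\to\infty$, $\mathcal E(I_k,M_k)\to0$ if and only if $\log M_k=o(\sqrt k)$.*

Thus, up to a constant factor, no single estimator is harder to assess than one that ignores the data.

### 2.3. Sampling Distributions of Lasso-Type Estimators

The average of the coordinatewise sampling distributions is $\bar F_{\delta,\theta}(t)=E_\theta F_\delta(t)$. Let $R$ be nonsingular and consider

$$\delta(x)=\arg\min_b\big\{(x-b)'R^{-1}(x-b)+\operatorname{pen}(b)\big\},\tag{2}$$

where the penalty is nonrandom, proper, convex, and lower semicontinuous. In regression this includes the Lasso with any fixed tuning parameter.

**COROLLARY 2.4.** *For every estimator of the form (2), there is an $\hat F$ with*

$$\sup_\theta E_\theta\, d(\hat F,\bar F_{\delta,\theta})\le C\psi(r).$$

No sparsity assumption is made, and the smallest eigenvalue of $R$ plays no role.

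**Remark 2.2 (The target and the metric).** Let $R=I_k$.

(i) Corollary 2.4 does not extend to all estimators. Take $\delta(X)=X\mathbf 1\{X_1>0\}$ and $\theta=se_1$. Then $\bar F_{\delta,\theta}$ is within $O(1/k)$ of $\Phi(s)\Phi+(1-\Phi(s))\mathbf 1_{[0,\infty)}$. The laws of $X$ for $s=0$ and $s=1$ have total variation distance $2\Phi(1/2)-1$ for every $k$, so uniformly consistent estimation is impossible.

(ii) The metric $d$ cannot be replaced by the supremum distance. For $\delta\equiv0$ and $\theta=\pm s(1,\dots,1)'$, the value $F_\delta(0)$ is one or zero, however small $s>0$ is.

### 2.4. Nonnormal Errors

Now let $Z_1,\dots,Z_k$ be independent with a common known density $q$ that does not depend on $k$. Put

$$\mathcal E_k(q)=\sup_\delta\inf_{\hat F}\sup_{\theta\in\mathbb R^k}E_\theta\, d(\hat F,F_\delta).$$

**THEOREM 2.5.** *Suppose that $q$ is positive everywhere. If its characteristic function has no real zero, then $\mathcal E_k(q)\to0$. Otherwise $\inf_k\mathcal E_k(q)>0$.*

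The positive part covers, for example, Laplace, logistic, and Cauchy errors.

## 3. SOME GENERAL UPPER RISK BOUNDS

Let $X\sim P_\theta$, $\theta\in\Theta$, take values in a standard Borel space $\mathcal X$. We wish to estimate data-dependent targets $G_j(X,\theta)$, $j\le M$. A *perturbation* is $\tilde X=S(X,\xi)$, where $\xi$ is independent of $X$ and has a known law on a standard Borel space. All maps are assumed measurable.

Fix $\epsilon,D,V>0$ and $\eta,\beta\ge0$, and let $\mathcal X_\theta$ be sets with $P_\theta(\mathcal X_\theta)\ge1-\beta$. The following conditions are to hold for every $\theta$ and $j$. The maps $c_j,a_j,u_j,v_j$ appearing in them are known.

**(A)** The law of $\tilde X$ is within $\eta$ of $P_\theta$ in total variation.

**(B)** We have $|a_j|\le D$. For some version of the conditional law of $(X,\xi)$ given $\tilde X$, the same for all $j$,

$$\big|c_j(y,x)+E_\theta[a_j(y,x,\xi)\mid\tilde X=x]-G_j(y,\theta)\big|\le\epsilon\qquad(y\in\mathcal X,\ x\in\mathcal X_\theta).$$

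**(C)** There are maps $\varphi$ and $v_j$ into a separable Hilbert space, with $\|\varphi\|\le1$ and $\|v_j\|\le V$, such that

$$\big|G_j(x,\theta)-u_j(x)-\langle v_j(x),\varphi(\theta)\rangle\big|\le\epsilon\qquad(x\in\mathcal X_\theta).$$

Conditions (A) and (B) say that a nearly undetectable perturbation supplies one nearly unbiased observation of any prescribed target. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and define

$$X_0=X,\qquad X_l=S(X_{l-1},\xi_l).\tag{3}$$

In this section and Appendix B, subscripts on $X$ refer to this chain. The first lemma estimates the targets selected at its noisy end.

**LEMMA 3.1.** *Assume (A) and (B), let $h\ge1$, and put*

$$A_j=\frac1h\sum_{l=1}^h\big\{c_j(X_h,X_l)+a_j(X_h,X_l,\xi_l)\big\}.$$

*The law of $X_h$ is within $h\eta$ of $P_\theta$. Except on an event of probability at most*

$$2M e^{-h\epsilon^2/(2D^2)}+h(\eta+\beta),$$

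*we have $X_h\in\mathcal X_\theta$ and $\max_j|A_j-G_j(X_h,\theta)|\le2\epsilon$.*

This does not yet estimate $G_j(X,\theta)$. Although $X$ and $X_h$ have nearly the same law, an arbitrary estimator may behave quite differently at the two points. The next construction deals with this difficulty.

Suppose that statistics $B_j(X,\xi)$ estimate $\langle v_j(\tilde X),\varphi(\theta)\rangle$. Given an integer $n\ge0$, generate (3) up to time $n$ and put $m_n=0$. For $l=n,\dots,1$, compute

$$b_{jl}=B_j(X_{l-1},\xi_l)-\langle v_j(X_l),m_l\rangle .$$

If $\max_j|b_{jl}|\le2\epsilon$, put $m_{l-1}=m_l$. Otherwise take the first $j$ with $|b_{jl}|>2\epsilon$ and put

$$m_{l-1}=m_l+\operatorname{sign}(b_{jl})\,\epsilon V^{-2}v_j(X_l).\tag{4}$$

Let $\hat m$ be the value of $m_0$ when $n$ is drawn uniformly from $\{0,\dots,T-1\}$.

**LEMMA 3.2 (Derandomization).** *Assume (A), $\|\varphi\|\le1$, and $\|v_j\|\le V$. Suppose that*

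$$P_\theta\Big(\max_j|B_j(X,\xi)-\langle v_j(\tilde X),\varphi(\theta)\rangle|>\epsilon\Big)\le\alpha .$$

*Then*

$$P_\theta\Big(\max_j|\langle v_j(X),\hat m-\varphi(\theta)\rangle|>3\epsilon\Big)\le\frac{V^2}{\epsilon^2T}+T\alpha+T^2\eta .$$

No continuity of the $v_j$ is needed. The two lemmas combine as follows.

**THEOREM 3.3.** *Assume (A)–(C). For all integers $h,T\ge1$, there are randomized estimators $\hat G_j$ such that, for every $\theta$,*

$$P_\theta\Big(X\notin\mathcal X_\theta\ \text{ or }\ \max_j|\hat G_j-G_j(X,\theta)|>10\epsilon\Big)\le\frac{V^2}{\epsilon^2T}+2MTe^{-h\epsilon^2/(2D^2)}+2T^2h(\eta+\beta).\tag{5}$$

## 4. CONCLUSION

With many weakly correlated normal estimates, the errors made by any procedure can be described in distribution from the same data, uniformly in the parameter. This holds even for procedures whose sampling distribution cannot be estimated.

The results concern averages over coordinates and assume a known error law. The rates are slow, which by Theorem 2.3 is unavoidable. The recursion (4) is explicit, but we extract $\theta^*$ from it by a finite search and make no claim of computational efficiency. We have not determined sharp constants or the minimax rate for each individual $R$.

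## REFERENCES

Azriel, D. & A. Schwartzman (2015) The empirical distribution of a large number of correlated normal variables. *Journal of the American Statistical Association* 110.

Bellec, P.C. & C.-H. Zhang (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

Carroll, R.J. & P. Hall (1988) Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* 83.

Dedecker, J. & B. Michel (2013) Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *Journal of Multivariate Analysis* 122.

Gao, Y. & Y. Jiao (2026) Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.

Leeb, H. & B.M. Pötscher (2006a) Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. *Econometric Theory* 22.

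Leeb, H. & B.M. Pötscher (2006b) Can one estimate the conditional distribution of post-model-selection estimators? *Annals of Statistics* 34.

Littlestone, N. (1989) From on-line to batch learning. *Proceedings of the Second Annual Workshop on Computational Learning Theory*.

Miolane, L. & A. Montanari (2021) The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics* 49.

Novikoff, A.B.J. (1962) On convergence proofs on perceptrons. *Proceedings of the Symposium on the Mathematical Theory of Automata* 12.

Oliveira, N.L., J. Lei, & R.J. Tibshirani (2024) Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electronic Journal of Statistics* 18.

Ordentlich, E. (2020) Denoising as well as the best of any two denoisers. arXiv:2007.05905.

Polyanskiy, Y., H.V. Poor, & S. Verdú (2010) Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory* 56.

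Stein, C.M. (1981) Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

Tian, X. & J. Taylor (2018) Selective inference with a randomized response. *Annals of Statistics* 46.

Wiener, N. (1932) Tauberian theorems. *Annals of Mathematics* 33.

## APPENDIX A: Proofs for Section 2

**Proof of Theorem 2.1.** If $N$ is below an absolute constant, take $\theta^*=X$, for which $E\Delta\le1$. We may therefore assume that $N$ is large and that $\omega=(\log N/48)^{1/2}\ge1$. Write $g_{ji}$ for the summands of $G_j$. We verify (A)–(C).

*Step 1: Condition (A).* Let $\xi=(I,W)$, where $I$ is uniform on $\{1,\dots,k\}$ and $W\sim N(0,1/3)$ is independent of $I$. Put

$$\tilde X=X+WRe_I .$$

The law of $Z+wRe_i$ has density $\exp(wz_i-w^2/2)$ with respect to that of $Z$, also for singular $R$. Integrating over $\xi$ shows that $\tilde X$ has density $\Lambda(x-\theta)$ with respect to $P_\theta$, where

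$$\Lambda(z)=\frac1k\sum_i\lambda(z_i),\qquad\lambda(t)=\tfrac{\sqrt3}2\,e^{t^2/8}.$$

If $W'$ is an independent copy of $W$, then

$$E\lambda(Z_i)\lambda(Z_j)=Ee^{R_{ij}WW'}=(1-R_{ij}^2/9)^{-1/2}\le1+R_{ij}^2/9 .$$

Hence $E(\Lambda(Z)-1)^2\le1/r$, and (A) holds with $\eta=r^{-1/2}$. Take

$$\mathcal X_\theta=\{x:|\Lambda(x-\theta)-1|\le1/\omega\},\qquad\beta=\omega^2/r .$$

On this set, $\Lambda(x-\theta)\le2$.

*Step 2: Condition (B).* Write $z=x-\theta$. By Bayes' formula, given $\tilde X=x$,

$$P(I=i)=\frac{\lambda(z_i)}{k\Lambda(z)},\qquad 4W\mid I=i\ \sim\ N(z_i,4).\tag{A.1}$$

Fix a function $J$ whose Fourier transform $\hat J$ is real, even, smooth, supported in $[-1,1]$, and equal to one at zero. Put $J_\omega(t)=\omega J(\omega t)$, and let $K_\omega$ have Fourier transform $\hat J(s/\omega)e^{2s^2}$. The convolution of $K_\omega$ with $N(0,4)$ is $J_\omega$. By Cauchy–Schwarz and Plancherel's identity,

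$$\|K_\omega\|_1\le C\big(\|\hat K_\omega\|_2+\|\hat K_\omega'\|_2\big)\le Ce^{3\omega^2}.$$

For given $j,y,x$, define

$$f_i(t)=\frac{g_{ji}(y,x_i-t)-g_{ji}(y,x_i)}{\lambda(t)} .$$

Then $|f_i(t)|\le|t|/\lambda(t)\le C$, and $|f_i'(t)|\le(1+t^2/4)/\lambda(t)\le C$ a.e. It follows that $\|f_i*J_\omega-f_i\|_\infty\le C/\omega$. Set

$$c_j(y,x)=G_j(y,x),\qquad a_j(y,x,(i,w))=(f_i*K_\omega)(4w).$$

These maps do not involve $\theta$, and $|a_j|\le D=Ce^{3\omega^2}=CN^{1/16}$. By (A.1), the conditional mean of $a_j$ is within $C/\omega$ of

$$\frac1{k\Lambda(z)}\sum_i\lambda(z_i)f_i(z_i)=\frac{G_j(y,\theta)-G_j(y,x)}{\Lambda(z)} .$$

The numerator is at most $k^{-1}\sum|z_i|\le C\Lambda(z)$ in absolute value. Replacing the denominator by one therefore changes the expression by at most $C|\Lambda(z)-1|$. This proves (B) with $\epsilon=C/\omega$.

*Step 3: Condition (C).* Let $\Gamma=\omega^{-1}\mathbb Z$, and let $[t]$ be a nearest point of $\Gamma$ to $t$. Use the space of square-summable arrays with

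$$\langle m,m'\rangle=\frac1k\sum_{i=1}^k\sum_{t\in\Gamma}m(i,t)m'(i,t),\qquad\varphi(\theta)(i,t)=\mathbf 1\{t=[\theta_i]\}.\tag{A.2}$$

Then $\|\varphi(\theta)\|=1$. Put $u_j(x)=G_j(x,x)$ and

$$v_j(x)(i,t)=\{g_{ji}(x,t)-g_{ji}(x,x_i)\}\,\mathbf 1\{|t-x_i|\le\omega\}.$$

We may take $V^2=3\omega^4$. Let $\bar\theta_i=[\theta_i]$ if $|[\theta_i]-x_i|\le\omega$, and $\bar\theta_i=x_i$ otherwise. Then $u_j(x)+\langle v_j(x),\varphi(\theta)\rangle=G_j(x,\bar\theta)$, and

$$|\bar\theta_i-\theta_i|\le\frac1{2\omega}+|z_i|\mathbf 1\{|z_i|>\omega/2\}\le\frac{C\lambda(z_i)}\omega .$$

Averaging over $i$ proves (C), after enlarging the constant in $\epsilon=C/\omega$.

*Step 4: Conclusion.* Take $h=\lceil N^{1/4}\log(2M)\rceil$ and $T=\lceil N^{1/12}\rceil$. Then

$$h(\eta+\beta)\le CN^{-1/4}\log N,\qquad \frac{h\epsilon^2}{2D^2}\ge\frac{cN^{1/8}\log(2M)}{\log N}.$$

The right side of (5) is therefore at most $CN^{-1/12}\log^3N\le CN^{-1/13}$.

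Let $\theta^*$ minimize $\max_j|G_j(X,\vartheta)-\hat G_j|$ over the finite set

$$\prod_{i=1}^k\big(\{X_i\}\cup\{t\in\Gamma:|t-X_i|\le\omega\}\big),$$

with ties broken lexicographically. This set contains $\bar\theta$. Outside the event in (5), the minimum is thus at most $11\epsilon$, and so $\Delta\le21\epsilon$. This proves the probability bound.

Finally, $\Delta\le\omega+k^{-1}\sum|Z_i|$ always. By Cauchy–Schwarz, the exceptional event contributes at most $C\omega N^{-1/26}\le C\psi(N)$ to $E\Delta$. ∎

**Proof of Theorem 2.2.** The substitution $s=\int_0^te^{-|u|}du$ identifies $\mathcal F$ with the 1-Lipschitz functions on $(-1,1)$ that vanish at zero. Hence, for $0<\epsilon\le1$, $\mathcal F$ contains a supremum-norm $\epsilon$-net $\mathcal F_\epsilon$ with at most $e^{C/\epsilon}$ elements.

Put $N=r/\log^2(2M)$ and $\epsilon=\psi(N)$. Apply Theorem 2.1 to the Lipschitz averages

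$$\frac1k\sum_if(\delta_j(x)_i-\theta_i),\qquad j\le M,\ f\in\mathcal F_\epsilon .$$

Their number $M'$ satisfies $r/\log^2(2M')\ge cN/\log(e+N)$. The expected maximal distance is consequently at most $2\epsilon+C\psi(cN/\log(e+N))\le C\psi(N)$.

For the lower bound, take $\delta\equiv0$. The largest eigenvalue $\mu$ of $R$ satisfies $\mu\ge\operatorname{tr}(R^2)/k=k/r$. Let $b$ be a corresponding eigenvector with $\|b\|^2=\mu$. Since $R-bb'$ is positive semidefinite, $|b_i|\le1$ for all $i$. Also $\|P_b-P_0\|_{TV}=2\Phi(1/2)-1$. The error distributions at $\theta=0$ and $\theta=b$ are nonrandom, and their distance is

$$\frac1k\sum_i(1-e^{-|b_i|})\ge\frac{\|b\|^2}{2k}\ge\frac1{2r}.$$

By the triangle inequality, the two expected losses of any $\hat F$ sum to at least $(1-\|P_b-P_0\|_{TV})/(2r)$. The larger is at least $\Phi(-1/2)/(2r)>1/(7r)$. This is the two-point argument of Leeb and Pötscher (2006a, Lemma 3.2), in expectation form. ∎

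**Proof of Theorem 2.3.** Only the lower bound remains to be proved.

*Step 1: Two priors.* Let $n\ge4$ be even and put $a=n^{-1/2}$. Let $B+n/2$ be binomial with parameters $n$ and $1/2$, and let $\sigma\in\{0,1\}$ be the parity of $B$. Then $\sigma$ is uniform, and Chebyshev's inequality gives $P(|aB|>1)\le1/4$. Let $\pi_s$ be the law of $aB$ given $\sigma=s$. Put $p_s=\pi_s*\phi$ and $p=(p_0+p_1)/2$, where $\phi$ is the standard normal density.

Up to sign and translation, $p_0-p_1$ is $2^{1-n}$ times the $n$th difference of $\phi$ with step $a$. The Hermite formula for $\phi^{(n)}$ gives $\|\phi^{(n)}\|_1\le\sqrt{n!}$. Hence

$$\tfrac12\|p_0-p_1\|_1\le2^{-n}a^n\sqrt{n!}\le2^{-n}.\tag{A.3}$$

Let $Y$ have conditional density $p_\sigma$ given $\sigma$, and put $\ell=\log\{p_\sigma(Y)/p(Y)\}$. The function $u=(p_0-p_1)/(2p)$ satisfies $|u|\le1$. From $\log t\le t-1$ and $t\log^2t\le(t-1)^2$, we obtain

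$$0\le E\ell\le\int u^2p\le2^{-n},\qquad E\ell^2\le\int u^2p\le2^{-n}.\tag{A.4}$$

Finally, define

$$f(t)=e^{-2}\operatorname{dist}\big(t,\ 2a\mathbb Z\cup\{s:|s|\ge2\}\big),\qquad\gamma=e^{-2}a .$$

Then $f\in\mathcal F$ and $0\le f\le\gamma$. The function vanishes at even multiples of $a$ and equals $\gamma$ at odd multiples of $a$ in $[-3/2,3/2]$.

*Step 2: One estimator.* Take $\delta\equiv0$ and the smallest even $n\ge4$ with $k2^{-n}\le1/4$. The mean of $\int f\,dF_\delta$ is zero under the prior $\pi_0^{\otimes k}$ and at least $\gamma/2$ under $\pi_1^{\otimes k}$. By (A.3), the two means of $\int f\,d\hat F$ differ by at most $\gamma/4$. One of the two Bayes risks is therefore at least $\gamma/8\ge c\psi(k)$.

*Step 3: Many estimators.* Since $\mathcal E(I_k,M)$ is nondecreasing in $M$, Step 2 settles the cases where $M<2^{16}$ or $k$ is bounded. By the same monotonicity, and because $\psi\le1$, it remains to treat large $k$ and $2^{16}\le M\le e^{\sqrt k}$. We use the standard achievability and converse arguments of channel coding; cf. Polyanskiy, Poor, and Verdú (2010).

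Take the smallest even $n\ge4$ with $k2^{-n}\le(\log^2M)/64$. Then $\gamma\ge c\psi(k/\log^2(2M))$. For $s\in\{0,1\}^k$, put

$$L(s,x)=\sum_i\log\frac{p_{s_i}(x_i)}{p(x_i)},\qquad H=kE\ell\le\frac k{64},\qquad K=\Big\lceil\frac{e^H}{\sqrt M}\Big\rceil .$$

Draw $M$ lists, each of $K$ independent uniform words in $\{0,1\}^k$. Choose one of the $KM$ positions uniformly and call its word $s$. Draw $\theta_i\sim\pi_{s_i}$ independently, and then $X\sim N(\theta,I_k)$. Let $E$ be the event that:

1. $|L(s,X)-H|<\frac14\log M$;
2. each word $s'$ at another position of the same list has $L(s',X)<H-\frac14\log M$;
3. each word $s'$ at any other position has at least $k/4$ coordinates with $s_i'\ne s_i$ and $|\theta_i|\le1$.

We bound the failure probabilities, averaging over the lists. By (A.4) and Chebyshev's inequality, the first is at most $1/4$. Since $E[e^{L(s',X)}\mid X]=1$, the second is at most $(K-1)e^{-H}M^{1/4}\le1/16$. In the third statement, the coordinates qualify independently, each with probability at least $3/8$. Hoeffding's inequality bounds its failure probability by

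$$KMe^{-k/32}\le2e^{\sqrt k-k/64}\le1/8$$

for large $k$. We may thus fix lists for which $P(E)\ge9/16$.

Let $\delta_j(x)$ be $a$ times the first word maximizing $L(\cdot,x)$ in list $j$. On $E$, the integral $\int f\,dF_{\delta_j}$ is zero for the true list and at least $\gamma/4$ for every other list. Given estimators $\hat F_j$, guess the true position as follows: choose a list minimizing $\int f\,d\hat F_j$, and take the position selected by $\delta_j$ in that list. The guess is correct on

$$E\cap\{\max_jd(\hat F_j,F_{\delta_j})<\gamma/8\}.$$

On the other hand, the conditional density of $X$ is $e^{L(s,x)}\prod_ip(x_i)$. Summing over positions shows that any guess satisfies

$$P\Big(\text{correct},\ L(s,X)\le H+\tfrac14\log M\Big)\le\frac{e^HM^{1/4}}{KM}\le\frac1{16}.$$

Hence $\max_jd(\hat F_j,F_{\delta_j})\ge\gamma/8$ with probability at least $1/2$. The Bayes risk is at least $\gamma/16$. ∎

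**Proof of Corollary 2.4.** The map (2) is a proximal map, so it is nonexpansive in the norm $(x'R^{-1}x)^{1/2}$. Write $X=\theta+R^{1/2}U$ with $U\sim N(0,I_k)$, and let $\mu$ be the largest eigenvalue of $R$. For $f\in\mathcal F$, the integral $\int f\,dF_\delta$ is a Lipschitz function of $U$ with squared constant at most $\mu/k\le r^{-1/2}$. Gaussian concentration, applied over $\mathcal F_\epsilon$, gives

$$E_\theta\, d(F_\delta,\bar F_{\delta,\theta})\le2\epsilon+C\epsilon^{-1/2}r^{-1/4}.$$

Take $\epsilon=r^{-1/6}$, and use Theorem 2.2 and the triangle inequality. ∎

**Proof of Theorem 2.5.** *Sufficiency.* Fix $0<\epsilon<1$. Consider the targets with summands $g_{ji}(y,t)=f_j(\delta(y)_i-t)$, where $f_j$ runs through $\mathcal F_\epsilon$. These summands are bounded by one and 1-Lipschitz in $t$.

Choose $B>1$ with $P(|Z_1|>B-1)<\epsilon$. Choose a finite set $\mathcal G$ of step functions, bounded by one, that approximates every 1-Lipschitz function bounded by one to within $\epsilon$ on $[-B,B]$.

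Wiener's (1932) theorem states that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1(\mathbb R)$. Hence there are points $w_1,\dots,w_n$ and real numbers $b_{g,s}$ such that

$$\rho(t)=\max_{g\in\mathcal G}\Big|g(t)-\sum_{s=1}^nb_{g,s}\frac{q(t-w_s)}{q(t)}\Big|\quad\text{satisfies}\quad E\rho(Z_1)<\epsilon .$$

Let $\xi=(i,s)$ be uniform on $\{1,\dots,k\}\times\{1,\dots,n\}$, and put $\tilde X=X+w_se_i$. Its density with respect to $P_\theta$, at $z=x-\theta$, is

$$\Lambda(z)=\frac1{kn}\sum_{i,s}\frac{q(z_i-w_s)}{q(z_i)} .$$

This is an average of $k$ independent, identically distributed terms with mean one. The $L^1$ law of large numbers gives (A) with $\eta\to0$. Define $\mathcal X_\theta$ by

$$\Big|\frac1{\Lambda(z)}-1\Big|\le\epsilon,\qquad\frac1k\sum_i\rho(z_i)\le\epsilon,\qquad\frac1k\sum_i\mathbf 1\{|z_i|>B-1\}\le\epsilon .$$

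Then $\beta\to0$ as well.

Put $c_j=0$ and $a_j(y,x,(i,s))=nb_{g,s}$, where $g$ is the first member of $\mathcal G$ within $\epsilon$ of $t\mapsto g_{ji}(y,x_i-t)$ on $[-B,B]$. Given $\tilde X=x$, the probability of $(i,s)$ is $q(z_i-w_s)/\{kn\,q(z_i)\Lambda(z)\}$. On $\mathcal X_\theta$, the conditional mean of $a_j$, multiplied by $\Lambda(z)$, is therefore within $4\epsilon$ of $G_j(y,\theta)$. This gives (B) with tolerance $9\epsilon$.

For (C), use (A.2) with $\Gamma=\epsilon\mathbb Z$, $u_j=0$, and $v_j(x)(i,t)=g_{ji}(x,t)\mathbf 1\{|t-x_i|\le B\}$. The error on $\mathcal X_\theta$ is at most $2\epsilon$, and $V^2=2B/\epsilon+1$ suffices.

None of $M,D,V$ depends on $k$ or $\delta$, and $\eta,\beta$ do not depend on $\theta$ or $\delta$. Choose first $T$, then $h$, and then $k$ large. The right side of (5) is then at most $\epsilon$.

The space of c.d.f.s is totally bounded under $d$. Choose $\hat F$ from a finite $\epsilon$-net of this space to minimize $\max_j|\int f_j\,d\hat F-\hat G_j|$. Then

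$$d(\hat F,F_\delta)\le3\epsilon+2\max_j|\hat G_j-G_j(X,\theta)| .$$

Since $d\le2$, we obtain $\limsup_k\mathcal E_k(q)\le C\epsilon$, and $\epsilon$ was arbitrary.

*Necessity.* Suppose that the characteristic function vanishes at $\omega>0$. Put $\tau=2\pi/\omega$ and $\delta(X)_i=\tau\lfloor X_i/\tau\rfloor$. Let $\pi_\pm$ have densities $(1\pm\cos\omega t)/(n\tau)$ on $[0,n\tau]$. Since $\int\cos(\omega(x-z))q(z)\,dz=0$ for every $x$,

$$\|\pi_+*q-\pi_-*q\|_1\le\frac2{n\tau}\iint\big|\mathbf 1_{[0,n\tau]}(x-z)-\mathbf 1_{[0,n\tau]}(x)\big|q(z)\,dx\,dz=4E\min\Big(\frac{|Z_1|}{n\tau},1\Big).$$

For fixed $k$, the laws of $X$ under the priors $\pi_\pm^{\otimes k}$ thus merge in total variation as $n\to\infty$.

The error $\varepsilon_i=\delta(X)_i-\theta_i$ satisfies $|\varepsilon_i|\le|Z_i|+\tau$. Also $\cos\omega\varepsilon_i=\cos\omega\theta_i$, which has mean $\pm1/2$. Choose $B$ with $P(|Z_1|>B)\le1/4$. Let $f(t)=\chi(t)\cos\omega t$, where $\chi$ is a compactly supported Lipschitz function with values in $[0,1]$ that equals one on $[-B-\tau,B+\tau]$.

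The two means of $\int f\,dF_\delta$ differ by at least $1/2$. The difference of the two means of $\int f\,d\hat F$ tends to zero as $n\to\infty$. Since $|\int f\,d(\hat F-F_\delta)|\le C_q\,d(\hat F,F_\delta)$, with $C_q$ depending only on $q$, it follows that $\mathcal E_k(q)\ge1/(4C_q)$ for every $k$. ∎

## APPENDIX B: Proofs for Section 3

**Proof of Lemma 3.1.** Markov kernels do not increase total variation distance. The first claim therefore follows from (A) by induction.

Call the conditional law in (B) the reverse kernel. For $0\le l\le h$, define a law $Q_l$ for $(X_0,\xi_1,X_1,\dots,\xi_h,X_h)$ as follows. Draw $X_l\sim P_\theta$, generate the later steps by (3), and generate the earlier steps by the reverse kernel. The actual law is $Q_0$.

Under both $Q_{l-1}$ and $Q_l$, the pair $(X_{l-1},\xi_l)$ is obtained from $X_l$ by the reverse kernel. The remaining variables have the same conditional law given $(X_{l-1},\xi_l,X_l)$. Only the marginal law of $X_l$ differs, so $\|Q_{l-1}-Q_l\|_{TV}\le\eta$.

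Write $\bar a_j(y,x)=E_\theta[a_j(y,x,\xi)\mid\tilde X=x]$, and let

$$E=\Big\{\max_j\Big|\frac1h\sum_{l=1}^h\{a_j(X_h,X_l,\xi_l)-\bar a_j(X_h,X_l)\}\Big|>\epsilon\Big\}.$$

Under $Q_h$, the summands are martingale differences when taken in the order $l=h,\dots,1$. Each lies in a predictable interval of length $2D$. The Azuma–Hoeffding inequality gives $Q_h(E)\le2Me^{-h\epsilon^2/(2D^2)}$.

Put

$$p_l=Q_l\big(E\cup\{X_s\notin\mathcal X_\theta\text{ for some }s\text{ with }l<s\le h\}\big).$$

Since $X_l\sim P_\theta$ under $Q_l$, we have $p_{l-1}\le p_l+\eta+\beta$. Hence $p_0\le Q_h(E)+h(\eta+\beta)$. Outside the event defining $p_0$, condition (B) applies with $y=X_h$ and each $x=X_l$, $1\le l\le h$. This gives the stated bound $2\epsilon$. ∎

**Proof of Lemma 3.2.** Write $\varphi=\varphi(\theta)$. For the purpose of the proof, run the recursion with $n=T$. The law of $X_l$ is within $l\eta$ of $P_\theta$. Hence, except with probability at most $T\alpha+T(T-1)\eta/2$,

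$$|B_j(X_{l-1},\xi_l)-\langle v_j(X_l),\varphi\rangle|\le\epsilon\qquad\text{for all }j\text{ and }1\le l\le T.\tag{B.1}$$

Assume (B.1). If an update (4) occurs at step $l$, then $\operatorname{sign}(b_{jl})\langle v_j(X_l),\varphi-m_l\rangle>\epsilon$. Expanding the square gives

$$\|m_{l-1}-\varphi\|^2\le\|m_l-\varphi\|^2-\epsilon^2/V^2 .$$

Since $\|m_T-\varphi\|\le1$, there are at most $V^2/\epsilon^2$ updates. If no update occurs at step $l$, then the event

$$E_l=\Big\{\max_j|\langle v_j(X_l),m_l-\varphi\rangle|>3\epsilon\Big\}$$

does not occur. Consequently,

$$\frac1T\sum_{l=1}^TP_\theta(E_l)\le\frac{V^2}{\epsilon^2T}+T\alpha+\frac{T(T-1)}2\eta .$$

Now $m_l$ is exactly the output of the procedure with $n=T-l$, applied to the data $X_l$ with auxiliary variables $\xi_{l+1},\dots,\xi_T$. These variables are independent of $X_l$. Applied to $X$ instead, that procedure therefore fails with probability at most $P_\theta(E_l)+l\eta$. Averaging over $l=1,\dots,T$ adds $(T+1)\eta/2$ to the preceding bound. The result follows because $(T^2+1)/2\le T^2$. ∎

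**Proof of Theorem 3.3.** Regard the passage from $X$ to $X_h$ as a single perturbation, and put $B_j=A_j-u_j(X_h)$. By Lemma 3.1 and (C), the assumptions of Lemma 3.2 hold with $h\eta$ in place of $\eta$, with $3\epsilon$ in place of $\epsilon$, and with

$$\alpha=2Me^{-h\epsilon^2/(2D^2)}+h(\eta+\beta).$$

Set $\hat G_j=u_j(X)+\langle v_j(X),\hat m\rangle$. If $X\in\mathcal X_\theta$ and the exceptional event of Lemma 3.2 does not occur, then (C) bounds every error by $9\epsilon+\epsilon$. The remaining probability is at most

$$\frac{V^2}{9\epsilon^2T}+T\alpha+T^2h\eta+\beta,$$

which does not exceed the right side of (5). ∎
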